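\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}

\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{$\bar{G}_{cst}$: A Coupled Unbiased Stratified Statistic and a Three-Class Threshold for Adaptive Gradient Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A memory-type stratified statistic combines old and new gradient samples within each class and then averages over the classes. Its best coefficients depend on unknown variances. For normal samples we prove that, with three or more classes, no class-by-class way of estimating these coefficients is optimal if it respects changes of origin and unit. As soon as three classes use data-dependent coefficients, another unbiased statistic has strictly smaller variance for all means and all variances. This holds for every memory length and all batch sizes of at least two. The number three is sharp, and constant positive coefficients cannot be uniformly improved. The result is a Stein paradox for a single number, with no bias introduced. The same effect occurs for non-normal noise of known law.
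\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

The speed of a stochastic gradient method is limited by the noise in its search direction. One remedy reuses earlier gradients, as momentum \cite{Qian1999} and SAG \cite{Roux2012} do. Another samples each class of the training data separately \cite{Zhao2014}.

Chen \cite{Chen2021} joined the two in the statistic $\bar G_{mst}$. Each class keeps a memory, which is updated as $p$ times its old value plus $q$ times a new gradient. Chen derived the $p,q$ that minimize the variance subject to unbiasedness. They contain unknown variances, so the MSSG algorithm of that paper substitutes sample variances. The optimality calculation does not apply after this substitution.

This leaves a basic question. Is there any way to choose the coefficients from the data so that no other unbiased statistic is uniformly better? The classes are independent and their variances add. One would therefore expect that it is enough to find a good rule for one class and use it in every class.

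We show that this expectation fails from three classes on. We consider all rules that respect changes of origin and unit.
\begin{enumerate}[(1)]
\item If three classes use data-dependent coefficients, some unbiased statistic has strictly smaller variance at every parameter value (Theorem \ref{the:main}). No smoothness of the rules is assumed.
\item Two classes can use data-dependent coefficients without any such improvement being possible. Constant positive coefficients admit no improvement for any number of classes (Theorem \ref{the:two}).
\item A statistic that uses memory in three classes, and is never worse than memoryless stratified sampling, can always be improved (Corollary \ref{cor:design}).
\end{enumerate}

The improving statistic $\bar G_{cst}$ couples three classes through the James--Stein vector field. Its correction has expectation exactly zero because a differential operator annihilates the likelihood. The main work is to make the correction negatively correlated with the original statistic, uniformly over variances that may tend to zero or infinity at unrelated rates. Section \ref{sec:general} treats non-normal noise, and Section \ref{sec:related} discusses earlier work.

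\section{$\bar G_{cst}$ Statistics}

Fix one coordinate of the gradient. There are $C\ge2$ classes with known weights $w_j>0$, and $k\ge2$ iterations. At iteration $i$, class $j$ supplies a batch of $n_{ji}\ge2$ values with law $N(\mu_j,V_{ji})$. All values are independent. All $\mu_j\in\R$ and $V_{ji}>0$ are unknown, and the target is
\[
\bar G=\sum_{j=1}^C w_j\mu_j .
\]
Equality of the means across iterations is the condition in Theorem 2 of \cite{Chen2021}. Means with known nonzero ratios, as in Theorem 1 there, reduce to this case by rescaling the batches.

Let $X_{ji}$ be the batch mean and $S_{ji}$ the average squared deviation from it. Put $\lambda_{ji}=n_{ji}/V_{ji}$. Then $X_{ji}\sim N(\mu_j,1/\lambda_{ji})$ and $\lambda_{ji}S_{ji}\sim\chi^2_{n_{ji}-1}$. These statistics are independent and sufficient.

A \emph{rule} for one class is a Borel function $\delta$ on $\R^k\times(0,\infty)^k$ that has finite variance at every parameter value and satisfies
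\begin{equation}\label{eq:equiv}
\delta(cx+c'\one,c^2s)=c\,\delta(x,s)+c'\qquad(c\ne0,\ c'\in\R).
\end{equation}
Every rule is unbiased, by symmetry. A rule is \emph{fixed} if it equals a linear function of $x$ with constant coefficients almost everywhere. Otherwise it is \emph{adaptive}. Rules $\delta_1,\dots,\delta_C$ define the statistic
\[
\bar G_\delta=\sum_{j=1}^Cw_j\,\delta_j(X_j,S_j).
\]
We call it \emph{admissible} if no unbiased estimator of $\bar G$ has variance at most as large everywhere and smaller somewhere.

For example, omit the class index and let $G^1=X_1$ and $G^i=p^iG^{i-1}+(1-p^i)X_i$. Constant $p^i$ give momentum, a fixed rule. Chen's coefficients with equal means and sample variances are $p^i=\hat V_i/(\hat V_{i-1}+\hat V_i)$, an adaptive rule. The Graybill--Deal weighted mean \cite{Graybill1959} is also adaptive. The memoryless statistic is $\bar G_{st}=\sum_jw_jX_{jk}$.

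By \eqref{eq:equiv} we may multiply the data of class $j$ by $w_j$. All proofs therefore take $w_j=1$.

We use the following notation within one class. Let $\Sigma$ be the closed probability simplex in $\R^k$, let $H=\one^\perp$, and put
\[
n=\sum_in_i,\quad \Lambda=\sum_i\lambda_i,\quad \omega=\lambda/\Lambda,\quad \bar X=\frac1k\sum_iX_i,\quad D=X-\bar X\one\in H .
\]
The mean with the ideal weights is $U=\omega\cdot X=\bar X+\omega\cdot D$. It has law $N(\mu,1/\Lambda)$ and is independent of $(D,S)$. The density of $(D,S)$ is
\begin{equation}\label{eq:density}
c(\lambda)\,b(s)\,e^{-\Lambda Q_\omega(d,s)/2},\qquad
Q_\omega=\omega\cdot s+\sum_i\omega_id_i^2-(\omega\cdot d)^2,
\end{equation}
where $b(s)=\prod_is_i^{(n_i-3)/2}$ and $c(\lambda)\propto\Lambda^{-1/2}\prod_i\lambda_i^{n_i/2}$. For every $\omega\in\Sigma$,
\begin{equation}\label{eq:Q}
\omega\cdot s\le Q_\omega\le\omega\cdot s+|d|^2 .
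\end{equation}
The excess error $\Delta=\delta-U$ is a function of $(D,S)$ that is odd in $D$, and $\Var\delta=1/\Lambda+E\Delta^2$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the unknown parameters or on the data.

\subsection{Rules that cannot be improved within their own class}

A separation argument of a standard kind reduces the problem to smooth rules.

\begin{MyLem}\label{lem:bayes}
Let $\delta$ be a rule and $N=(n+1)/2$. Either another rule has strictly smaller variance for every $\lambda$, or there is a probability measure $\nu$ on $\Sigma$ such that, almost everywhere,
\begin{equation}\label{eq:bayes}
\delta=\hat\omega(D,S)\cdot X,\qquad
\hat\omega=\frac{\int\omega\,Q_\omega^{-N}\,\nu(\mathrm d\omega)}{\int Q_\omega^{-N}\,\nu(\mathrm d\omega)} .
\end{equation}
\end{MyLem}

\begin{proof}
Write $\delta=\bar X+g(D,S)$. Use polar coordinates $(d,s)=(td',t^2s')$, where $t>0$ and $y=(d',s')$ lies on the surface $\mathcal Y=\{|d'|^2+\sum_is'_i=1\}$. The measure with density $b$ becomes $t^{n-2}\dd t\,\pi(\mathrm dy)$. Here $\pi$ is finite and invariant under $d'\mapsto-d'$.

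Let $\mathcal H$ be the space of bounded Borel functions on $\mathcal Y$ that are odd in $d'$ and vanish when $\min_is_i'$ is small enough. For $h\in\mathcal H$, the function $\delta+t\,h(y)$ is a rule. Integration over $t$ shows that its variance minus that of $\delta$ is a positive multiple of
\begin{equation}\label{eq:first}
2T_h(\omega)+\int h^2Q_\omega^{-N}\dd\pi,\qquad
T_h(\omega)=\int(g-\omega\cdot d')\,h\,Q_\omega^{-N}\dd\pi .
\end{equation}
By \eqref{eq:Q}, $\min_is_i'\le Q_\omega\le1$ on $\mathcal Y$. Finite variance of $\delta$ thus gives $g\in L^2(\pi)$, and both terms in \eqref{eq:first} are continuous on the compact set $\Sigma$. If some $T_h$ is negative on all of $\Sigma$, a small multiple of $h$ gives the first alternative.

Otherwise the subspace $\{T_h:h\in\mathcal H\}$ misses the open convex cone of negative continuous functions on $\Sigma$. The Hahn--Banach and Riesz theorems give a probability measure $\nu$ with $\int T_h\dd\nu=0$ for all $h$. The odd function $\int(g-\omega\cdot d')Q_\omega^{-N}\nu(\mathrm d\omega)$ is then orthogonal to $\mathcal H$, so it vanishes $\pi$-almost everywhere. This is \eqref{eq:bayes}.
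\end{proof}

\subsection{Conditions to ensure an unbiased correction}

The next lemma is the central step. It turns a function $f$ into a statistic of mean zero whose covariance with $\delta$ is governed by $f'$.

\begin{MyLem}\label{lem:key}
Let $\delta$ be given by \eqref{eq:bayes}, where $\nu$ is not a point mass. There are bounded statistics $\psi_0,\psi_1,\psi_2,\chi$, which depend only on $(D,S)$ and vanish for $|D|>1$, and numbers $m=m(\lambda)>0$, such that for all $\mu,\lambda$:
\begin{enumerate}[(1)]
\item $E[\psi_0f(\bar X)+\psi_1f'(\bar X)+\psi_2f''(\bar X)]=0$ for every bounded smooth $f$ with bounded derivatives;
\item $E[\Delta\psi_0]=0$, and both $E\chi$ and
\[
\Gamma=E\big[\Delta\,(\psi_1-(\omega\cdot D)\psi_0)\big]
\]
lie in $[0.99m,1.01m]$;
\item $E\big[|D|^2|\psi_0|+|D||\psi_1|+|\psi_2|+|\chi|+\psi_0^2+\psi_1^2+\psi_2^2+\chi^2\big]\lesssim m$.
\end{enumerate}
\end{MyLem}

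\begin{proof}
\emph{Step 1: a positive quantity of known size.}
Write $s=r\one+z$ with $r\in\R$ and $z\in H$. We work in the cone $\mathcal K=\{r>0,\ |z|\le r/2\}$. There $r/2\le s_i\le3r/2$, so $b(s)\asymp r^\beta$ with $\beta=(n-3k)/2\ge-k/2$. Define
\[
\ell(r)=\sqrt{\frac r{1+r}},\qquad \rho(r)=r^\beta\ell(r)^{k+3},\qquad I=\Lambda^{-k}\rho(1/\Lambda),
\]
and write $\langle A\rangle=\int A(s)e^{-\lambda\cdot s/2}\dd s$. We have
\begin{equation}\label{eq:rho}
\frac{\rho(tr)}{\rho(r)}\le t^{-k/2}\quad(t\le1),\qquad
\frac{\rho(tr)}{\rho(r)}\le t^{\beta+(k+3)/2}\quad(t\ge1).
\end{equation}
On $\mathcal K$ we also have $\Lambda r/4\le\lambda\cdot s/2\le\Lambda r$. The substitution $r=t/\Lambda$ therefore gives
\begin{equation}\label{eq:I}
\big\langle(1+\Lambda r)\rho\,1_{\mathcal K}\big\rangle\lesssim I\lesssim\int_0^\infty\rho(r)r^{k-1}e^{-\Lambda r}\dd r .
\end{equation}
For the second inequality it suffices to integrate over $1\le t\le2$.

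Choose a unit vector $a\in H$ such that $a\cdot\omega$ has positive variance under $\nu$. Put
\[
u(s)=a\cdot\hat\omega(0,s),\qquad \gamma=a\cdot\lambda/\Lambda .
\]
Then $|u|,|\gamma|\le1$, and $u$ is smooth and homogeneous of degree zero. Its derivative at $\one$ in direction $a$ is $-N\Var_\nu(a\cdot\omega)\neq0$.

Take a smooth function $\phi\ge0$ on $H$, supported in $|v|\le1/2$, with $\phi(0)>0$. Set
\[
A_0(s)=\rho(r)\phi(z/r),\qquad K=\langle(u-\gamma)^2A_0\rangle,\qquad m=c(\lambda)K .
\]
Since $u$ is not constant near $\one$,
\[
\inf_{\gamma'\in\R}\int_H\big(u(\one+v)-\gamma'\big)^2\phi(v)\dd v>0 .
\]
Together with \eqref{eq:I}, this gives a constant $c_*>0$ with
\begin{equation}\label{eq:K}
K\ge c_*I\qquad\text{for all }\lambda .
\end{equation}
This is the only use of the assumption on $\nu$.

\emph{Step 2: two representations of $K$.}
Write $\partial_+=\sum_i\partial_{s_i}$ and $\nabla_a=a\cdot\nabla_s$. In the coordinates $(r,z)$ we have $\partial_+=\partial_r$. For $t=0,1$, let $\mathcal S_t$ consist of the functions $A$ that are smooth on $\R^k\setminus\{0\}$, vanish outside $\mathcal K$, and satisfy $|\nabla^oA|\lesssim r^{t-o}\rho$ for each order $o\ge0$.

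For $A\in\mathcal S_0$ and $0<\tau<1$, the function
\[
F(r,z)=\int_{\tau r}^rA(r',z)\dd r'=r\int_\tau^1A(tr,z)\dd t
\]
belongs to $\mathcal S_1$, and $\partial_+F-A=-\tau A(\tau r,z)$. This error is supported in $|z|\le\tau r/2$. By \eqref{eq:rho}, its absolute integral over $z$ is $O(\tau^{k/2}r^{k-1}\rho(r))$. Hence $\langle|\partial_+F-A|\rangle\lesssim\tau^{k/2}I$, with a constant independent of $\tau$.

Let $\theta=c_*/600$. Applying this construction twice, with small enough $\tau$ each time, gives $F_0,F_1\in\mathcal S_1$ such that for all $\lambda$,
\begin{equation}\label{eq:F}
\langle|\partial_+F_0-A_0|\rangle\le\theta I,\qquad
\langle|\partial_+F_1-(\nabla_aF_0-2uA_0)|\rangle\le\theta I .
\end{equation}
It follows that
\begin{equation}\label{eq:K1}
K_1=\Big\langle(u-\gamma)\Big[-\gamma\,\partial_+F_0+\tfrac12\nabla_aF_0-\tfrac12\partial_+F_1\Big]\Big\rangle
\end{equation}
satisfies $|K_1-K|\le3\theta I$.

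For $F\in\mathcal S_1$, integration by parts gives
\[
\langle\nabla_aF\rangle=\tfrac12(a\cdot\lambda)\langle F\rangle=\gamma\langle\partial_+F\rangle .
\]
The tip of the cone contributes nothing: the integrands are integrable, and almost every line parallel to an axis misses it because $k\ge2$. Put $B=u^2A_0+\nabla_aF_1\in\mathcal S_0$. The identity, applied to $F_1$ and then to $F_0$, combines with \eqref{eq:F} to give $|\langle B\rangle-K|\le2\theta I$.

\emph{Step 3: definition and size of the statistics.}
Let $\kappa$ be a smooth even probability density on $H$, supported in the unit ball. For $0<\varepsilon<1$ put
\[
\eta=\varepsilon\ell(r),\qquad \kappa_\eta(d)=\eta^{1-k}\kappa(d/\eta),\qquad \partial_a=a\cdot\nabla_d .
\]
Thus $\partial_a$ acts on $d$, while $\nabla_a$ and $\partial_+$ act on $s$. Define
\[
M_0=\tfrac12F_0\,\partial_a\kappa_\eta,\qquad M_1=\tfrac12F_1\kappa_\eta,\qquad
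\mathcal R=2\sum_{i,l}a_i(d_i-d_l)\partial_{s_i}\partial_{s_l},
\]
and define the four statistics by
\begin{equation}\label{eq:psi}
\begin{aligned}
b\psi_0&=(\partial_a\partial_+-\mathcal R)M_0, & b\psi_2&=-\nabla_aM_1,\\
b\psi_1&=(\partial_a\partial_+-\mathcal R)M_1-\nabla_aM_0,\qquad & b\chi&=B\kappa_\eta .
\end{aligned}
\end{equation}
They vanish unless $s\in\mathcal K$ and $|d|\le\eta$. For $t,o'\in\{0,1\}$ and $0\le o\le2$,
\begin{equation}\label{eq:M}
|\nabla_s^o\nabla_d^{o'}M_t|\lesssim\rho\,r^{1-o}\eta^{t-o'-k}.
\end{equation}
Since $\eta^2\le\varepsilon^2r$, we obtain
\begin{equation}\label{eq:size}
|\mathcal RM_t|\lesssim\varepsilon^2\rho\,\eta^{t-k-1},\qquad
|b\psi_t|\lesssim\rho\,\eta^{t-k-1},\qquad
|b\chi|\lesssim\rho\,\eta^{1-k}.
\end{equation}
The middle bound holds for $t=0,1,2$. The constants in \eqref{eq:M} and \eqref{eq:size} do not depend on $\varepsilon$.

\emph{Step 4: proof of (1).}
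The density of $(X,S)$ is proportional to $b(s)e(x,s)$, where
\[
e(x,s)=\exp\Big(-\tfrac12\sum_i\lambda_i\big(s_i+(x_i-\mu)^2\big)\Big).
\]
For all $i,l$ and all parameter values,
\[
(\partial_{x_i}\partial_{s_l}-\partial_{x_l}\partial_{s_i})e
=\tfrac12\lambda_i\lambda_l(x_i-x_l)e
=2(x_i-x_l)\partial_{s_i}\partial_{s_l}e .
\]
Multiply by $a_i$ and sum over $i,l$. In the coordinates $x=\bar x\one+d$ the result is
\[
\mathcal Le=0,\qquad \mathcal L=\partial_a\partial_+-\partial_{\bar x}\nabla_a-\mathcal R .
\]
Let $\Phi=M_0f(\bar x)+M_1f'(\bar x)$. By \eqref{eq:psi}, $\mathcal L\Phi=b\,(\psi_0f+\psi_1f'+\psi_2f'')$.

The operator $\mathcal L$ is formally self-adjoint. By \eqref{eq:M}, the function $\Phi$ and the derivatives needed to move $\mathcal L$ onto $e$ have absolute integrals over $d$ of order at most $\rho\,(r+r^{-1})\eta^{-2}$. This is $O(r^{-1/2})$ near $r=0$ for fixed $\varepsilon$, and it grows at most polynomially. So we may integrate by parts along lines as in Step 2, and
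\[
\int(\mathcal L\Phi)\,e=\int\Phi\,\mathcal Le=0 .
\]

\emph{Step 5: proof of (2).}
The function $\psi_0$ and the density \eqref{eq:density} are even in $d$, while $\Delta$ is odd. Hence $E[\Delta\psi_0]=0$.

We have $\Delta=(\hat\omega(d,s)-\omega)\cdot d$. Put $\Delta_0=(\hat\omega(0,s)-\omega)\cdot d$. On the support of our statistics, \eqref{eq:Q} gives $1\le Q_{\omega'}/(\omega'\cdot s)\le1+2\varepsilon^2$ for all $\omega'\in\Sigma$. Therefore $|\Delta-\Delta_0|\lesssim\varepsilon^2\eta$. It also gives
\[
\big|e^{-\Lambda Q_\omega/2}-e^{-\lambda\cdot s/2}\big|\le\varepsilon^2\Lambda r\,e^{-\lambda\cdot s/2}.
\]
In the integral for $\Gamma/c(\lambda)$, replace $\Delta$ by $\Delta_0$, replace the exponential by $e^{-\lambda\cdot s/2}$, and delete the terms containing $\mathcal R$. The ball $|d|\le\eta$ has volume $O(\eta^{k-1})$. By \eqref{eq:size} and \eqref{eq:I}, the total change is $O(\varepsilon^2I)$.

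The remaining integrals over $d$ are
\[
\int d_i\,\partial_a\kappa_\eta=-a_i,\qquad \int d_id_l\,\partial_a^2\kappa_\eta=2a_ia_l .
\]
They do not depend on $s$. Differentiating under the integral sign, we find
\begin{align*}
-\int\Delta_0\,(\omega\cdot d)\,\partial_a\partial_+M_0&=-\gamma(u-\gamma)\,\partial_+F_0,\\
-\int\Delta_0\,\nabla_aM_0&=\tfrac12(u-\gamma)\,\nabla_aF_0,\\
\int\Delta_0\,\partial_a\partial_+M_1&=-\tfrac12(u-\gamma)\,\partial_+F_1 .
\end{align*}
Their sum is the integrand of \eqref{eq:K1}. Thus
\[
\Gamma=c(\lambda)\big(K_1+O(\varepsilon^2I)\big),\qquad
E\chi=c(\lambda)\big(\langle B\rangle+O(\varepsilon^2I)\big),
\]
where the second formula follows from the same replacement of the exponential. Fix $\varepsilon$ so small that both error terms are at most $c_*I/200$. Step 2 and \eqref{eq:K} now prove (2).

\emph{Step 6: proof of (3).}
With $\varepsilon$ fixed, \eqref{eq:size} gives $|\psi_t|\lesssim\ell^{2+t}$ and $|\chi|\lesssim\ell^4$. In particular the statistics are bounded. Each term in (3) is $O(\ell^4)$ on the set $\{s\in\mathcal K,\ |d|\le\ell\}$ and vanishes elsewhere. Since $b\,\ell^4\ell^{k-1}\asymp\rho$, its expectation is $O(c(\lambda)I)$ by \eqref{eq:I}. This is $O(m)$ by \eqref{eq:K}.
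\end{proof}

\subsection{Variance of the unbiased statistic $\bar G_{cst}$}

\begin{MyThe}\label{the:main}
Suppose that at least three of the rules $\delta_1,\dots,\delta_C$ are adaptive. Then there is an unbiased estimator of $\bar G$ whose variance is strictly smaller than that of $\bar G_\delta$ for all values of the means $\mu_j$ and the variances $V_{ji}$.
\end{MyThe}

\begin{proof}
Let $\delta_1,\delta_2,\delta_3$ be adaptive. If the first alternative of Lemma \ref{lem:bayes} holds for one of them, replacing that rule proves the theorem. Otherwise all three have the form \eqref{eq:bayes}. None of their measures $\nu$ is a point mass, since that would give a fixed rule. Lemma \ref{lem:key} supplies $\psi_{jt},\chi_j,m_j,\Gamma_j$ for $j=1,2,3$.

For $R\ge1$ and $x\in\R^3$ put
\[
\Theta(x)=R^2+|x|^2,\qquad f_j(x)=-x_j/\Theta(x).
\]
Direct calculation gives, with constants independent of $R$,
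\begin{equation}\label{eq:field}
\sum_{j=1}^3\partial_jf_j\le-\frac1\Theta,\qquad|\partial_jf_j|\le\frac1\Theta,\qquad|\nabla^of_j|\lesssim\Theta^{-(o+1)/2},
\end{equation}
and
\begin{equation}\label{eq:shift}
\Theta(x)\le2(1+|y|^2)\,\Theta(x+y).
\end{equation}
In the rest of the proof, sums and products run over the first three classes. Define
\begin{equation}\label{eq:cst}
h_j=\Big(\prod_{i\ne j}\chi_i\Big)\sum_{t=0}^2\psi_{jt}\,\partial_j^tf_j(\bar X_1,\bar X_2,\bar X_3),\qquad
\bar G_{cst}=\bar G_\delta+\alpha h,
\end{equation}
where $h=h_1+h_2+h_3$ and $\alpha>0$ is a constant.

By Lemma \ref{lem:key}(1), $h_j$ has mean zero given the data of all classes other than $j$. So $\bar G_{cst}$ is unbiased, and $h_j$ is uncorrelated with the rule of every other class. Since $h_j$ is bounded, we may differentiate $Eh_j=0$ in $\mu_j$. This gives $E[(U_j-\mu_j)h_j]=0$. Hence
\begin{equation}\label{eq:cov}
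\Cov(\bar G_\delta,h)=\sum_jE[\Delta_jh_j].
\end{equation}

Condition on $U=(U_1,U_2,U_3)$, which is independent of all $(D_j,S_j)$. The argument of $f_j$ in \eqref{eq:cst} is $U-\xi$, where $\xi_i=\omega_i\cdot D_i$. Whenever $h_j\ne0$ we have $|\xi_i|\le|D_i|\le1$ for all three $i$. Let $\xi^{(j)}$ be $\xi$ with its $j$th coordinate set to zero. By \eqref{eq:field}, \eqref{eq:shift} and the mean value theorem,
\begin{align*}
f_j(U-\xi)&=f_j(U-\xi^{(j)})-\xi_j\,\partial_jf_j(U)+O\big(|D_j|\,\Theta(U)^{-3/2}\big),\\
\partial_jf_j(U-\xi)&=\partial_jf_j(U)+O\big(\Theta(U)^{-3/2}\big),\\
\partial_j^2f_j(U-\xi)&=O\big(\Theta(U)^{-3/2}\big).
\end{align*}
The term $f_j(U-\xi^{(j)})$ does not involve $(D_j,S_j)$. It contributes zero to \eqref{eq:cov} because $E[\Delta_j\psi_{j0}]=0$. Put $\bar m=m_1m_2m_3$. The bound $|\Delta_j|\le2|D_j|$ and Lemma \ref{lem:key}(3) give
\[
E[\Delta_jh_j\mid U]=\Gamma_j\Big(\prod_{i\ne j}E\chi_i\Big)\partial_jf_j(U)+O\big(\bar m\,\Theta(U)^{-3/2}\big).
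\]
By Lemma \ref{lem:key}(2), the coefficient of $\partial_jf_j(U)$ is within $0.04\bar m$ of $\bar m$. So \eqref{eq:field} yields
\[
\sum_jE[\Delta_jh_j\mid U]\le\frac{\bar m}{\Theta(U)}\big(-1+0.12+O(1/R)\big)\le-\frac{\bar m}{2\Theta(U)}
\]
for a large $R$ that does not depend on the parameters.

Lemma \ref{lem:key}(3), \eqref{eq:field} and \eqref{eq:shift} also give $E[h^2\mid U]\le c_1\bar m/\Theta(U)$ for a constant $c_1$. Therefore
\[
\Var\bar G_{cst}-\Var\bar G_\delta\le(-\alpha+c_1\alpha^2)\,\bar m\,E\frac1{\Theta(U)} .
\]
With $\alpha=1/(2c_1)$ this is negative at every parameter value.
\end{proof}

\subsection{Discussion on two adaptive classes}

We now show that three cannot be replaced by two. The following lemma is a version of the two-dimensional argument of James and Stein \cite{James1961}. We include a proof of the form we need.

\begin{MyLem}\label{lem:plane}
Let $Z=(Z_1,Z_2)$ have finite moments of all orders, and let $Y$ be a random element. Suppose that $\zeta=Z_1+Z_2$ satisfies $E[\zeta\mid Y]=0$. Suppose that for every $\mu\in\R^2$ the variable $h_\mu=h(\mu+Z,Y)$ is square integrable and $E[h_\mu^2+2\zeta h_\mu]\le0$. Then $Eh_\mu^2=0$ for almost every $\mu$.
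\end{MyLem}

\begin{proof}
For $0<\varepsilon<1/2$ and $L=\varepsilon^{-1/\varepsilon}$ put
\begin{align*}
q(x)&=(1+|x|^2)^{-\varepsilon}(1+|x|^2/L^2)^{-2},\\
v(x)&=2\varepsilon(1+|x|^2)^{-1/2}+4(L^2+|x|^2)^{-1/2}.
\end{align*}
Then $q$ is integrable on $\R^2$, $|\nabla q|\le qv$, and $\int qv^2\le8\pi\varepsilon+O(L^{-2\varepsilon})=O(\varepsilon)$. Inequality \eqref{eq:shift} and the mean value theorem give
\begin{equation}\label{eq:qdiff}
|q(x+y)-q(x)|\lesssim(1+|y|^2)^4q(x)v(x),
\end{equation}
uniformly in $\varepsilon$.

The hypothesis implies $Eh_\mu^2\le4E\zeta^2$. So $J=\int q(\mu)Eh_\mu^2\dd\mu$ is finite and Fubini's theorem applies. Put
\[
P_0(x,Y)=E[q(x-Z)\mid Y],\qquad P_1(x,Y)=E[\zeta q(x-Z)\mid Y].
\]
Integrate the hypothesis against $q$ and substitute $x=\mu+Z$. This gives
\[
J=\int E[h(x,Y)^2P_0]\dd x\le-2\int E[h(x,Y)P_1]\dd x .
\]
Since $E[\zeta\mid Y]=0$, we have $P_1=E[\zeta(q(x-Z)-q(x))\mid Y]$. Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:qdiff}, give
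\[
J\le4\int E\frac{P_1^2}{P_0}\dd x\le4E\Big[\zeta^2\int\frac{(q(x)-q(x+Z))^2}{q(x)}\dd x\Big]=O(\varepsilon).
\]
As $\varepsilon\to0$, $q\to1$ pointwise. Fatou's lemma completes the proof.
\end{proof}

For two distinct points $\omega_+,\omega_-\in\Sigma$ with positive coordinates, write $Q_\pm=Q_{\omega_\pm}$ and define the adaptive rule
\begin{equation}\label{eq:root}
\delta^*=\frac{Q_+^{-1/2}\,\omega_+\cdot X+Q_-^{-1/2}\,\omega_-\cdot X}{Q_+^{-1/2}+Q_-^{-1/2}} .
\end{equation}

\begin{MyThe}\label{the:two}
Suppose that each class uses either a rule of the form \eqref{eq:root} or a fixed rule with positive coefficients. Then $\bar G_\delta$ is admissible if and only if at most two classes use \eqref{eq:root}.
\end{MyThe}

\begin{proof}
Necessity is Theorem \ref{the:main}. For sufficiency, number the classes so that those with $j\ge3$ use fixed rules.

We first find, for each of the two kinds of rule, a probability law for $\lambda$ under which $E[\delta-\mu\mid D,S]=0$ and $\delta-\mu$ has all moments. For a fixed rule, take $\lambda$ equal to its coefficient vector. For \eqref{eq:root}, consider the curve
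\[
\omega=\frac{1+\tanh t}2\,\omega_++\frac{1-\tanh t}2\,\omega_-,\qquad\Lambda=\cosh^2t\qquad(t\in\R).
\]
Give $t$ a density proportional to $\cosh t/c(\lambda)\asymp(\cosh t)^{2-n}$. This is integrable because $n\ge4$. The variances $1/\lambda_i$ are bounded on the curve, so $\delta^*-\mu$ has all moments.

The function $Q_\omega$ is a quadratic polynomial in $\tanh t$ with values $Q_\pm$ at $\pm1$. Hence
\[
\Lambda Q_\omega=\tfrac14\big(e^{2t}Q_++e^{-2t}Q_-\big)+\text{a term free of }t .
\]
This is symmetric about $t_*=\frac14\log(Q_-/Q_+)$. By \eqref{eq:density}, the conditional density of $t$ given $(D,S)$ is $\cosh t$ times an even function of $t-t_*$. The addition formulas for $\sinh$ and $\cosh$ give $E[\tanh t\mid D,S]=\tanh t_*$. It follows that $\delta^*=E[\omega\mid D,S]\cdot X$, and so $E[\delta^*-\mu\mid D,S]=0$.

Now let $\bar G_\delta+h$ be unbiased, with variance nowhere larger than that of $\bar G_\delta$. For $j\ge3$ set $\lambda_j$ equal to the coefficient vector of $\delta_j$, so that $\delta_j=U_j$. The law of the data is an exponential family in $\mu_j$, so we may differentiate $Eh=0$. We get $E[(\delta_j-\mu_j)h]=0$ for $j\ge3$. With $Z_j=\delta_j-\mu_j$, the variance inequality becomes
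\[
E\big[h^2+2(Z_1+Z_2)h\big]\le0 .
\]
In particular $Eh^2\le4E(Z_1+Z_2)^2$. Set $\mu_j=0$ for $j\ge3$, and average over independent $\lambda_1,\lambda_2$ with the laws above. Lemma \ref{lem:plane} applies, with $Y$ consisting of $D_1,S_1,D_2,S_2$ and the data of the other classes. Thus $h=0$ almost surely at some parameter value. All the laws in the model have positive densities, so $h=0$ almost everywhere.
\end{proof}

The rule \eqref{eq:root} shows that Theorem \ref{the:main} does not come from a defect within one class. Used in two classes, it gives a statistic that cannot be improved. Used in three, it gives one that can.

\subsection{Design effect of memory-type statistics}

With known variances, Corollary 1 of \cite{Chen2021} states that memory lowers the variance below that of $\bar G_{st}$. Some adaptive rules keep this property when the variances are unknown \cite{Graybill1959,Brown1974}. From three classes on, the property is incompatible with admissibility.

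\begin{MyCor}\label{cor:design}
Let $C\ge3$.
\begin{enumerate}[(1)]
\item If all classes use the same rule, $\bar G_\delta$ is admissible only if that rule is fixed. Every fixed rule with positive coefficients gives an admissible statistic.
\item Suppose that $\Var\bar G_\delta\le\Var\bar G_{st}$ at every parameter value, and that in at least three classes $\delta_j$ is not almost everywhere equal to $X_{jk}$. Then $\bar G_\delta$ is not admissible.
\end{enumerate}
\end{MyCor}

\begin{proof}
Part (1) follows from Theorems \ref{the:main} and \ref{the:two}.

For (2), fix $j$ and multiply the variances of all other classes by a factor tending to zero. By \eqref{eq:equiv} their contributions vanish, so $\Var\delta_j\le1/\lambda_{jk}$ for all $\lambda_j$. A fixed rule with a nonzero coefficient on a batch $i<k$ violates this as $\lambda_{ji}\to0$. So each $\delta_j$ is either $X_{jk}$ or adaptive, and Theorem \ref{the:main} applies.
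\end{proof}

Part (1) does not say that constant momentum coefficients are better than estimated ones. A fixed rule is admissible because it is exactly right for one pattern of variances.

\section{An algorithm based on $\bar G_{cst}$}

For adaptive rules of the form \eqref{eq:bayes}, the proof of Theorem \ref{the:main} is a construction, summarized in Algorithm \ref{alg:cst}. The functions in \eqref{eq:psi} and the constants $R,\alpha$ depend only on the rules and the batch sizes. No further gradients are evaluated.

\begin{algorithm}
\caption{Coupled stratified estimate of one gradient coordinate}
\label{alg:cst}
\begin{algorithmic}[1]
\STATE Parameters: rules $\delta_j$, functions $\psi_{jt},\chi_j$ for $j\le3$, constants $R,\alpha$
\STATE Inputs: the last $k$ batch means $X_j$ and mean squared deviations $S_j$ of each class
\FOR{$j=1,\dots,C$}
\STATE replace $(X_j,S_j)$ by $(w_jX_j,w_j^2S_j)$
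\STATE compute $G_j=\delta_j(X_j,S_j)$, $\bar X_j$ and $D_j$
\ENDFOR
\STATE compute $h_1,h_2,h_3$ from \eqref{eq:cst}
\STATE return $\sum_{j=1}^CG_j+\alpha(h_1+h_2+h_3)$
\end{algorithmic}
\end{algorithm}

For normal gradient vectors the procedure can be applied to each coordinate. It keeps the search direction unbiased and lowers its total variance, whatever the correlations between coordinates. The gain is strict but may be very small, and we make no claim about training time.

\section{Results for non-normal noise}\label{sec:general}

The effect is not special to normal samples. Suppose now that class $j$ supplies a vector $X_j=\mu_j\one+\epsilon_j$. The noise vectors $\epsilon_j$ are independent, and each has a known law with finite moments of all orders. Dependence across iterations is allowed.

Let $\bar\epsilon_j$ be the average of the coordinates of $\epsilon_j$. The Pitman estimator of $\mu_j$ is $\delta_j=\bar X_j-E[\bar\epsilon_j\mid D_j]$. Its error $Z_j=\delta_j-\mu_j$ satisfies $E[Z_j\mid D_j]=0$. Call an estimator of $\bar G$ \emph{shift equivariant} if adding $c_j\one$ to each $X_j$ adds $\sum_jw_jc_j$ to it. Such an estimator need not treat the classes separately.

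\begin{MyThe}\label{the:general}
Suppose that $E[Z_j^2\mid D_j]$ is not almost surely constant for at least three classes. Then there is an unbiased estimator of $\bar G$ whose mean squared error is strictly smaller, for all $\mu_1,\dots,\mu_C$, than that of every shift equivariant estimator.
\end{MyThe}

\begin{proof}
Rescale so that $w_j=1$, and put $T=\sum_j\delta_j$. A shift equivariant estimator differs from $T$ by a function of $D_1,\dots,D_C$. Its mean squared error is therefore at least $\Var T$, and it suffices to improve $T$.

Let the three classes be $j=1,2,3$. Choose an event $\mathcal E_j$ determined by $D_j$, with probability strictly between $0$ and $1$, such that
\[
v_j=E[Z_j^2\mid\mathcal E_j]-E[Z_j^2\mid\mathcal E_j^c]\ne0 .
\]
Draw auxiliary variables $Z_j'$ and $Z_j''$, independent of everything else, with the laws of $Z_j$ given $\mathcal E_j$ and given $\mathcal E_j^c$. Put
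\[
\tilde\delta_j=\delta_j+Z_j''1_{\mathcal E_j}+Z_j'1_{\mathcal E_j^c},\qquad
\psi_j=\frac1{v_j}\Big(\frac{1_{\mathcal E_j}}{P(\mathcal E_j)}-\frac{1_{\mathcal E_j^c}}{P(\mathcal E_j^c)}\Big),
\]
and let $h=\sum_{j=1}^3\psi_jf_j(\tilde\delta_1,\tilde\delta_2,\tilde\delta_3)$, with $f_j$ as in \eqref{eq:field}.

Given either $\mathcal E_j$ or its complement, $\tilde\delta_j-\mu_j$ has the law of $Z_j'+Z_j''$. So $\tilde\delta_j$ is independent of $\psi_j$, and the $j$th term of $h$ has mean zero given the other classes. Moreover,
\[
E[Z_j\psi_j]=0,\qquad E[Z_j\psi_j(\tilde\delta_i-\mu_i)]=1_{\{i=j\}} .
\]
Expand $f_j$ at $\mu=(\mu_1,\mu_2,\mu_3)$. By \eqref{eq:field}, \eqref{eq:shift} and the moment assumption,
\[
\Cov(T,h)=\sum_{j=1}^3\partial_jf_j(\mu)+O\big(\Theta(\mu)^{-3/2}\big),\qquad Eh^2\lesssim\frac1{\Theta(\mu)} .
\]
For large $R$ and small $\alpha>0$, the unbiased estimator $T+\alpha h$ has smaller variance than $T$ everywhere. Averaging out the auxiliary variables keeps it unbiased and does not raise its variance.
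\end{proof}

For example, the hypothesis holds when each class supplies two independent observations with uniform noise. The conditional variance of their midpoint then depends on their distance.

\section{Related work}\label{sec:related}

The statistic studied here and the criterion of unbiasedness with small variance come from Chen \cite{Chen2021}. The variance results of that paper treat the coefficients as known. Our results concern the situation its algorithm faces, in which they are estimated.

With one class, our model is the classical common mean problem of Graybill and Deal \cite{Graybill1959}. Zacks \cite{Zacks1970} derived Bayes equivariant estimators for two samples, which are of the type \eqref{eq:bayes}. Brown and Cohen \cite{Brown1974} constructed unbiased estimators that improve on one sample mean, and Kubokawa \cite{Kubokawa1987} obtained admissible minimax estimators. Sinha and Mouqadem \cite{Sinha1982} and Duanmu, Roy and Schrittesser \cite{Duanmu2021} proved that the Graybill--Deal estimator is admissible within restricted classes. Theorem \ref{the:main} does not depend on which rules are admissible for one class. It shows that every adaptive rule satisfying \eqref{eq:equiv} fails once it is used in three. It does not cover rules that violate \eqref{eq:equiv} or that pool variance estimates across classes.

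The vector field $f$ and the special role of dimension three are due to Stein \cite{Stein1956} and James and Stein \cite{James1961}. George \cite{George1991} applied shrinkage to a multivariate common mean. These results estimate a vector and accept bias. The use of slowly varying corrections and a Taylor expansion of the risk is also classical; see Brown \cite{Brown1979}.

Two earlier results show that nuisance parameters can produce a Stein effect for a single number. Berger \cite{Berger1976} proved inadmissibility results for one coordinate of a location vector. In Brown's ancillarity paradox \cite{Brown1990}, the intercept of a regression with random design is improved by shrinking the slope estimates, and the improvement is unbiased after averaging over the design. The latter is the closest antecedent of Theorem \ref{the:general}, since both use an ancillary statistic of known law.

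In Theorem \ref{the:main} the law of the shift invariant data depends on all the unknown variances. Lemma \ref{lem:key} takes the place of the ancillary statistic. The identity $\mathcal Le=0$ supplies exact unbiasedness, and the squared error $(u-\gamma)^2$ of the estimated coefficient supplies a gain of the same sign for every pattern of variances.

\end{document}
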